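# Less Human Input, More Overlapping Questions: The Limits of Review-Form Design in a Gaussian Model of AI-Assisted Review

Claude

*Autonomous unpublished manuscript*

## Abstract

Errors shared by AI drafts can increase the verification that reviewers leave to an Area Chair (AC). In a Gaussian model, Yin and Xin (2026) prevent this for every AC by giving human judgment the uniform weight $(r-1)_+/(r+1)$, where $r$ is the largest eigenvalue of the draft panel's error covariance relative to the human panel's. We determine how far this threshold falls when the venue also chooses the review form: which linear combinations of attributes to ask about, with one weight per question, common to all reviewers. The infimum of the largest weight is given by the same formula with the *mean* eigenvalue in place of the largest. In their example it is zero rather than 10%. The saving requires overlapping questions, which we measure by a condition number $\chi$. Our main result is a dimension-free lower bound: at any fixed weight in $(0,1)$, $\log\chi$ must grow linearly in $r$, with a slope given by a complete elliptic integral. An explicit form attains this slope when the relative covariance is $\gamma I$, with $\gamma<1$, plus a low-rank positive term, and there are enough attributes. For each fixed instance we also find the exact exponent at which the least weight approaches its infimum as $\chi\to\infty$, and the leading constant when that infimum is zero.

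## 1 Introduction

AI drafts can make each review more accurate and still leave the AC with more to check, because an error common to the drafts survives averaging. Yin and Xin (2026) formalize this effect and show how to remove it by blending each draft with the reviewer's own assessment. They find the least uniform weight $e_H$ on that assessment that protects every AC. When all error covariances are diagonal, they also show that some attribute must receive weight $e_H$, however the weights are distributed.

Human errors on different questions need not be uncorrelated, and a venue has some control over their correlation. It can ask separately about theory and experiments, or ask for two overall scores that emphasize them differently. Both forms collect the same information from an unassisted reviewer. They collect different information once the reviewer relies on AI more for one answer than for the other. This leads to our question:

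*How little human input can protect the AC when the questions are also chosen well?*

We answer it within the Gaussian model, for forms and weights common to all reviewers. First, we characterize the attainable weight vectors, up to ties. Form design can replace the worst-direction error ratio $r$ by the average ratio $\bar r$, and can do no better (Theorem 3.1 and Corollary 3.2).

Second, we determine the price. A low weight works only if the questions overlap, so that the AC must use small differences between answers. Holding the weight fixed as $r$ grows requires an exponentially ill-conditioned form. We bound the exponential rate from below for all instances, and attain the bound on low-rank instances with enough attributes (Theorem 4.2). For a fixed instance in which any improvement is possible, the distance to the limiting weight has order $\chi^{-1/(p-1)}$, where $p$ is an integer determined by the spectrum (Theorem 4.3).

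### 1.1 Related Work

**AI-assisted review.** The closest work is Yin and Xin (2026), whose model and workload comparison we use. Their Theorem 4.1 treats uniform weights, and their attribute-specific threshold assumes diagonal covariances. Our lower bounds cover attribute-specific weights with arbitrary covariances. Tan et al. (2026) study which aspects of an evaluation to send to a human, and Liu et al. (2026) learn checklists to reduce lottery effects in review. Our concern is the human input needed to avoid extra AC work.

**Eigenvalues and symmetric parts.** A Cayley transform turns our problem into one about matrices with real spectrum and a constrained symmetric part. After this reduction, Theorem 3.1 is a one-sided version of the majorization theorem of Fan (1950) and its converse (Amir-Moéz & Horn, 1958). The replacement of an extreme eigenvalue by the mean also occurs for non-reversible diffusions (Hwang et al., 1993; Lelièvre et al., 2013). There the eigenvalues may be complex, and the mean is achievable with a prefactor arbitrarily close to one (Arnold & Signorello, 2022). Input weights are real, which creates the tradeoff in Section 4.

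**Conditioning.** Elliptic integrals govern the ill-conditioning of Cauchy matrices and other matrices of low displacement rank (Beckermann & Townsend, 2017). Our extremal form is of this kind, but our lower bound needs no rank assumption. Its proof uses the positive definite kernel method of Bhatia and Parthasarathy (2000) and the magnitude of an interval (Leinster & Willerton, 2013). Theorem 4.3 is related to real parts of nilpotent operators (Fillmore et al., 1979) and to approximate diagonalization (Davies, 2007; Jain et al., 2020), where the perturbed eigenvalues are not confined to a real interval. We know of no earlier version of Theorem 4.2 or 4.3.

## 2 Model Formulation

We recall the model of Yin and Xin (2026). A paper has attributes $x\in\mathbb R^d$, with a nondegenerate Gaussian prior, and quality $\theta^\top x$. Reviewer $j\in\{1,\dots,K\}$ has an own assessment and an AI draft,
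$$Y_j^H=x+\epsilon_j,\qquad D_j=x+b+\zeta_j .$$
The errors $\epsilon_j,b,\zeta_j$ are centered Gaussians with covariances $\Sigma\succ0$, $T_D\succeq0$ and $\Sigma_D\succ0$, independent of each other and of $x$. The two panel means have error covariances $\Omega_H=\Sigma/K$ and $\Omega_D=T_D+\Sigma_D/K$. Put
$$M=\Omega_H^{-1/2}\Omega_D\Omega_H^{-1/2}.$$
Let $r_1\le\dots\le r_d=r$ be its eigenvalues, $\bar r$ their mean, and $R_n=r_1+\dots+r_n$. We use the functions
$$f(s)=\frac{(s-1)_+}{s+1},\qquad s(e)=\frac{1+e}{1-e},\qquad s(1)=\infty .$$
The uniform threshold of Yin and Xin is $e_H=f(r)$.

### 2.1 Review forms

A *form* is an invertible matrix $G$ with rows $g_i^\top$. Question $i$ asks for $g_i^\top x$ and has a weight $e_i\in[0,1]$. Reviewer $j$ answers it with
$$(1-e_i)\,g_i^\top D_j+e_i\,g_i^\top Y_j^H .$$
With $E=G^{-1}\operatorname{diag}(e_i)G$, the answers are equivalent to the report $(I-E)D_j+EY_j^H$. The mean report has error covariance
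$$\Omega_A=(I-E)\Omega_D(I-E)^\top+E\Omega_HE^\top .$$
The original model is the case $G=I$. Conversely, any form gives an instance of the original model, with attributes $Gx$ and the same $r_1,\dots,r_d$. All our bounds and examples are therefore also statements about that model.

We measure the *overlap* of a form by the spectral condition number
$$\chi(G)=\operatorname{cond}(G\Sigma^{1/2}).$$
It equals one when the human errors on the questions are uncorrelated and equally scaled. It is also the largest factor by which a relative error in the recorded answers can grow when the AC recovers the standardized report.

### 2.2 AC workload and repairs

The AC has a finite menu of tasks. Effort $t$ on a task with direction $a$ and unit cost $c>0$ costs $ct$ and measures $a^\top x$ with independent Gaussian noise of variance $1/t$. Let $W_A(\varepsilon)$ and $W_H(\varepsilon)$ be the least costs of estimating quality with mean-squared error at most $\varepsilon$, starting from assisted and from human-only reports.

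A form with its weights is a *repair* if $W_A(\varepsilon)\le W_H(\varepsilon)$ for all $\theta$, menus, costs and targets. Proposition 3.2 of Yin and Xin (2026), applied in the coordinates $Gx$, says that this holds exactly when
$$\Omega_A\preceq\Omega_H. \tag{1}$$
Our main object is the least peak weight at a given overlap,
$$e^*(\chi)=\min\Big\{\max_i e_i:\ (G,e_1,\dots,e_d)\text{ is a repair},\ \chi(G)\le\chi\Big\},\qquad \chi\ge1 .$$
The minimum exists by compactness, after normalizing $G$. Uniform weights do not depend on the form, so $e^*(\chi)\le e_H<1$.

## 3 Better Questions Can Lower the Threshold

We first allow arbitrary overlap. Proofs are in Appendix B.

**Theorem 3.1.** *Every repair with weights $e_1\le\dots\le e_d$ satisfies*
$$\sum_{i=1}^n s(e_i)\ \ge\ R_n,\qquad n=1,\dots,d. \tag{2}$$
*Conversely, any pairwise distinct weights satisfying (2) are the weights of a repair for some form.*

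Distinctness cannot be dropped, since equal weights must be at least $e_H$. It does not affect the infima.

**Corollary 3.2.** *Define $s_1^*,\dots,s_d^*$ by $s_1^*+\dots+s_n^*=\max\{n,R_n\}$. Over all repairs,*
$$\inf\ \max_i e_i=f(\bar r),\qquad \inf\ \sum_i e_i=\sum_i f(s_i^*).$$
*In particular, arbitrarily little human input suffices if and only if $\bar r\le1$.*

To compare with the uniform threshold, let $\kappa$ and $\rho$ be the largest eigenvalues of $T_D+\Sigma_D$ and of $T_D$ relative to $\Sigma$. Yin and Xin show that $K\rho\le r\le\kappa+(K-1)\rho$. If $T_D$ has rank $m$, taking the trace of $M=\Sigma^{-1/2}(KT_D+\Sigma_D)\Sigma^{-1/2}$ gives
$$\bar r\le\kappa+(K-1)\rho\,m/d .$$
The penalty for shared error is diluted by the fraction of directions it occupies.

**A two-attribute instance.** The running example of Yin and Xin has $\Omega_H=I$ and $\Omega_D=\operatorname{diag}(1/2,11/9)$. With questions $x_1$ and $x_2$, the smallest repair has weights $(0,1/10)$. With questions
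$$5x_1+4x_2\qquad\text{and}\qquad 4x_1+5x_2,$$
the weights $(0,1/26)$ satisfy (1). Since $\bar r=31/36<1$, other forms bring the weights arbitrarily close to zero.

**Correlation can also hurt.** The gain depends on choosing the correlations. A halo effect, in which a reviewer's overall impression enters every answer, can instead remove nearly all the benefit of targeting attributes.

**Proposition 3.3.** *Let $\Sigma=I+h\mathbf 1\mathbf 1^\top$ with $h>0$. Suppose $K\Omega_D$ is diagonal, and its largest entry exceeds one and occurs $n\ge2$ times. Then every repair with $G=I$ has*
$$\frac1d\sum_i e_i\ \ge\ e_H-\frac1{\sqrt{h(n-1)}} .$$

If $h=0$ and the other entries are at most one, an average weight of $(n/d)e_H$ suffices. For any fixed $h>0$ and large $n$, the average must be nearly $e_H$ or more, however small $n/d$ is.

## 4 Lower Input Requires Overlapping Questions

We now bound the overlap. Throughout this section $r>1$, since otherwise no input is needed. Proofs are in Appendix C.

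**Proposition 4.1.** *For every $\chi\ge1$,*
$$e^*(\chi)\ \ge\ \frac{r-1}{r+(\chi+\chi^{-1})/2}.$$
*Equality holds for every $\chi$ if $r_i+r_{d+1-i}\le2$ for all $i$.*

Thus $e^*(1)=e_H$ in every instance. In the two-attribute instance equality holds, and the form above is optimal for its overlap $\chi=9$.

For large $r$, this bound leaves open whether overlap of order $r$ could keep the weights away from one. Our main theorem shows that exponential overlap is needed. Write
$$\mathcal K(k)=\int_0^1\frac{dt}{\sqrt{(1-t^2)(1-k^2t^2)}}$$
for the complete elliptic integral of the first kind.

**Theorem 4.2.** *Fix $e\in(0,1)$ and $\gamma\in[0,1)$, and put*
$$N=\frac{r-\gamma}{s(e)-\gamma},\qquad k=\frac{1-\gamma}{s(e)-\gamma}.$$

*(a) If $r_1\ge\gamma$, then in any dimension every repair with all weights at most $e$ satisfies*
$$\log\chi(G)\ \ge\ 2\mathcal K(k)\Big(N-\tfrac43N^{1/3}\Big).$$

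*(b) If at most $m$ of the $r_i$ exceed $\gamma$ and $d\ge m\lceil(r-\gamma)/(1-\gamma)\rceil$, then some repair with all weights at most $e$ satisfies*
$$\log\chi(G)\ \le\ 2\mathcal K(k)\,N .$$

Both parts apply when $\Sigma_D=\gamma\Sigma$, the shared error has rank $m$, and $d$ is as in (b). Then $r-\gamma=K\rho$, and the bounds determine the least $\log\chi$ up to the factor $1-\frac43N^{-2/3}$, uniformly in the other parameters.

Part (a) with $\gamma=0$ applies to every instance. Using $\mathcal K\ge\pi/2$ and $N^{1/3}\le(N+2)/3$, it gives $r/s(e)\le2+\log\chi$. Since $1-e=2/(s(e)+1)$,
$$1-e^*(\chi)\ \le\ \frac{2(2+\log\chi)}{r}. \tag{3}$$
Uniform input gives $1-e_H=2/(r+1)$. Form design can therefore multiply the AI's share of the most heavily human-weighted answer by only $O(1+\log\chi)$. In particular, if $\rho>0$ is fixed and $\log\chi=o(K)$, the required peak weight still tends to one as the panel grows.

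**How fast is the limit approached?** We now fix the instance and let $\chi$ grow. Put $\sigma=\max\{1,\bar r\}$. Let $p$ be the least number of mutually orthogonal subspaces that span $\mathbb R^d$ and on each of which
$$u^\top Mu\le\sigma\|u\|^2 .$$
When $\sigma=1$, these are groups of questions, with human errors uncorrelated across groups, within each of which the drafts are at least as accurate as the human panel. We have $p\le d$, because $M$ has constant diagonal in some orthonormal basis. If $p=1$, then $e_H=f(\bar r)$ and no form lowers the peak weight.

For $p\ge2$, write $\operatorname{Sym}Z=(Z+Z^\top)/2$ and define
$$\nu=\min\big\{\|Z^{p-1}\|:\ Z\in\mathbb R^{d\times d},\ Z^p=0,\ \sigma I+\operatorname{Sym}Z\succeq M\big\}.$$

**Theorem 4.3.** *Fix an instance with $p\ge2$. The minimum $\nu$ exists and is positive. If $\bar r\le1$, then as $\chi\to\infty$,*
$$e^*(\chi)=(2+o(1))\Big(\frac{\nu}{2\chi}\Big)^{1/(p-1)} .$$
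*If $\bar r>1$, then $e^*(\chi)-f(\bar r)$ lies between $1/d-o(1)$ and $1+o(1)$ times*
$$\frac{8}{(\bar r+1)^2}\Big(\frac{\nu}{2\chi}\Big)^{1/(p-1)} .$$

The integer $p$ is explicit when the drafts fall short in only one direction.

**Proposition 4.4.** *If $r_{d-1}\le1<r_d$ and $\bar r\le1$, then $p$ is the least $n$ with $r_d+R_{n-1}\le n$.*

So $p-1$ counts the favorable directions needed to offset the unfavorable one. Every exponent occurs with three reviewers and individually better drafts. To see this, take $M=\operatorname{diag}(1-\delta,\dots,1-\delta,1+(d-1)\delta)$ with $\delta>0$ small, and set $K=3$, $\Sigma=I$, $\Sigma_D=M/2$ and $T_D=M/6$. Then $T_D+\Sigma_D\prec\Sigma$ and $p=d$.

## 5 Conclusion

Among forms with uncorrelated human errors, the threshold of Yin and Xin is the best possible peak weight. Overlapping questions can lower it from $f(r)$ toward $f(\bar r)$, but large reductions require exponentially ill-conditioned forms. Our results assume Gaussian errors, known covariances, exactly recorded answers and one form for all reviewers. As in the original model, a weight measures the influence of human judgment on an answer, which need not be proportional to reviewer time. We leave open the sharp second-order term in Theorem 4.2 and the leading constant in Theorem 4.3 when $\bar r>1$.

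## A Preliminaries

Except in Appendix B.3, we replace $x$ by $\Omega_H^{-1/2}x$ and $G$ by $G\Omega_H^{1/2}$. Then $\chi(G)=\operatorname{cond}G$, and (1) reads
$$(I-E)M(I-E)^\top+EE^\top\preceq I. \tag{4}$$

We use two classical facts. By Fan's minimum principle, $\sum_{i\le n}z_i^\top Mz_i\ge R_n$ for orthonormal $z_1,\dots,z_n$. By Horn (1954), if $\mu_1\le\dots\le\mu_d$ and $\sum_{i\le n}\mu_i\ge R_n$ for all $n$, with equality at $n=d$, then $M$ has diagonal $(\mu_i)$ in some real orthonormal basis.

**Lemma A.1.** *Suppose all weights are below one, and let $S=G^{-1}\operatorname{diag}(s(e_i))G$. Then (4) holds if and only if $\operatorname{Sym}S\succeq M$.*

*Proof.* We have $(I-E)^{-1}=(S+I)/2$ and $(I-E)^{-1}E=(S-I)/2$. Congruence by $(I-E)^{-1}$ turns (4) into
$$M\preceq\tfrac14\big[(S+I)(S+I)^\top-(S-I)(S-I)^\top\big]=\operatorname{Sym}S.\qquad\square$$

**Constructing repairs.** Suppose $S=BAB^{-1}$, where $A$ is symmetric with spectrum in $[1,s]$, and $\operatorname{Sym}S\succeq M$. If $Q$ is an orthogonal matrix of eigenvectors of $A$, then $G=Q^\top B^{-1}$ gives a repair with overlap $\operatorname{cond}B$ and weights at most $f(s)$.

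**Representing repairs.** Conversely, take a repair with weights at most $e<1$, and let $\ell=\log\chi(G)$. After scaling, the polar decomposition is $G=O\exp(X)$, with $O$ orthogonal and $X$ symmetric with spectrum in $[0,\ell]$. Hence
$$S=\exp(-X)\,A\,\exp(X),\qquad I\preceq A\preceq s(e)I. \tag{5}$$

## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

Write $s_i=s(e_i)$.

**Necessity.** We have $E^\top g_i=e_ig_i$. Let $z_1,\dots,z_d$ be the Gram–Schmidt basis obtained from $g_1,\dots,g_d$. In this basis $E^\top$ is upper triangular with diagonal $(e_i)$.

If $e_i<1$, then $I-E^\top$ is invertible on $\operatorname{span}(z_1,\dots,z_i)$. Choose $u$ in this span with $(I-E^\top)u=z_i$. By triangularity, $u^\top z_i=1/(1-e_i)$. Testing (4) on $u$ gives
$$z_i^\top Mz_i\le\|u\|^2-\|u-z_i\|^2=\frac2{1-e_i}-1=s_i .$$
The bound $z_i^\top Mz_i\le s_i$ is trivial if $e_i=1$. Summing and applying Fan's principle proves (2).

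**Sufficiency.** Choose $c$ so that $\mu_i=\min\{s_i,c\}$ sums to $R_d$. We check Horn's condition. If $s_n\le c$, then $\sum_{i\le n}\mu_i\ge R_n$ by (2). Let $n_0$ be the last such index, or zero if there is none. On $[n_0,d]$ the partial sums of $\mu$ are affine in $n$, while $R_n$ is convex. The inequality holds at both ends, and hence throughout.

So $M_{ii}\le s_i$ in some orthonormal basis. If $e_d<1$, let $S$ be upper triangular in this basis, with
$$S_{ii}=s_i,\qquad S_{ij}=2M_{ij}\quad(i<j).$$
Then $\operatorname{Sym}S-M=\operatorname{diag}(s_i-M_{ii})\succeq0$. The eigenvalues $s_i$ are distinct, so $S=G^{-1}\operatorname{diag}(s_i)G$ for a real $G$, and Lemma A.1 applies.

If $e_d=1$, apply this construction to the leading $(d-1)\times(d-1)$ block of $M$, obtaining $E'$, and take $E=E'\oplus1$. The left side of (4) is then block diagonal. Its first block is at most $I$ and its last entry is one. $\square$

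### B.2 Proof of Corollary 3.2

Taking $n=d$ in (2) gives $\max_ie_i\ge f(\bar r)$. For every $\delta>0$, the distinct values $s_i=\max\{1,\bar r\}+i\delta$ satisfy (2). This proves the first formula.

The sequence $\max\{n,R_n\}$, $0\le n\le d$, is convex, so $1\le s_1^*\le\dots\le s_d^*$. The values $s_i^*+i\delta$ are distinct and satisfy (2), which gives the upper bound in the second formula.

For the lower bound, the sorted values $s_i$ of any repair satisfy $\sum_{i\le n}(s_i-s_i^*)\ge0$ for all $n$, by (2) and $s_i\ge1$. Infinite values can be replaced by large finite ones, which preserves these inequalities and lowers the total weight. On $[1,\infty)$ the function $f$ is increasing and concave, so
$$\sum_i\big(f(s_i)-f(s_i^*)\big)\ \ge\ \sum_i\frac{2(s_i-s_i^*)}{(s_i+1)^2}\ \ge\ 0 .$$
The last step is summation by parts, since the coefficients $2/(s_i+1)^2$ are positive and nonincreasing. $\square$

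### B.3 Proof of Proposition 3.3

Work in the original coordinates, with unit vectors $\mathbf u_i$. Let $i\ne j$ index two largest entries of $K\Omega_D$, and put $z=\mathbf u_i-\mathbf u_j$. Since $\Sigma\succeq I$ and $\Sigma z=z$, that largest entry equals $r$.

Suppose $e_i,e_j<e_H$, and let $u=\mathbf u_i/(1-e_i)-\mathbf u_j/(1-e_j)$. Then $(I-E)u=z$, so $\mathbf 1^\top u=\mathbf 1^\top Eu$. Testing (1) on $u$, the halo terms cancel and
$$2r\le\|u\|^2-\|Eu\|^2=s(e_i)+s(e_j)<2r,$$
a contradiction. Thus at least $n-1$ weights are at least $e_H$.

Now let $\bar e$ be the mean weight and $v=(e_i-\bar e)_i$. Then $\mathbf 1^\top v=0$ and $\mathbf 1^\top Ev=\|v\|^2$. Condition (1) implies $E\Sigma E\preceq\Sigma$, and testing on $v$ gives $h\|v\|^4\le\|v\|^2$. Therefore $(n-1)(e_H-\bar e)_+^2\le\|v\|^2\le1/h$. $\square$

## C Proofs for Section 4

### C.1 Proof of Proposition 4.1

Put $c=(\chi+\chi^{-1})/2$. Take a repair with overlap at most $\chi$ and peak weight $e<1$, and set $\delta=e/(1-e)$. Then $s(e)=1+2\delta$, so $\|A-(1+\delta)I\|\le\delta$ in (5). For a unit vector $v$, the arithmetic–geometric mean inequality gives
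$$\|\exp(-X)v\|\,\|\exp(X)v\|\le v^\top\cosh(2X-\ell I)\,v\le\cosh\ell\le c .$$
Taking a top eigenvector of $M$ yields $r\le v^\top Sv\le1+\delta+\delta c$. This rearranges to $e\ge(r-1)/(r+c)$.

For equality, pair the eigenvectors with indices $i$ and $d+1-i$. Consider a pair with eigenvalues $r_-\le r_+$. Choose orthonormal coordinates on its plane in which $(1,1)$ is an eigenvector for $r_+$, and set
$$\delta=\frac{(r_+-1)_+}{1+c},\qquad A=\begin{pmatrix}1+\delta&\delta\\ \delta&1+\delta\end{pmatrix},\qquad B=\operatorname{diag}(\chi,1).$$
The matrix $A$ has eigenvalues $1$ and $1+2\delta$. The matrix $\operatorname{Sym}(BAB^{-1})$ has eigenvectors $(1,\pm1)$ and eigenvalues $1+\delta\pm\delta c$. The larger is $\max\{1,r_+\}$, and the smaller is at least $2-\max\{1,r_+\}\ge r_-$.

If $d$ is odd, the middle eigenvalue is at most one, and we take $A=B=1$ there. The direct sum is a repair with overlap $\chi$ and peak weight $(r-1)/(r+c)$. $\square$

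### C.2 Proof of Theorem 4.2(a)

Put $\alpha=1-\gamma$, $\beta=s(e)-\gamma$ and $\mathcal K=\mathcal K(k)$. Thus $k=\alpha/\beta$ and $r-\gamma=\beta N$. We may assume $N\ge1$, since otherwise the claimed bound is negative.

Use (5), and choose orthonormal coordinates with $X=\operatorname{diag}(\xi_1,\dots,\xi_d)$, where $\xi_i\in[0,\ell]$. Let $A_0=A-\gamma I$ and $P=\operatorname{Sym}S-\gamma I$, and let $v$ be a unit top eigenvector of $M$. Lemma A.1 and $r_1\ge\gamma$ give
$$\alpha I\preceq A_0\preceq\beta I,\qquad P_{ij}=(A_0)_{ij}\cosh(\xi_i-\xi_j),\qquad P\succeq\beta N\,vv^\top. \tag{6}$$
Define
$$\Psi(z)=v^\top\exp(-zX)\,A_0\exp(zX)\,v ,\qquad 0\le\operatorname{Re}z\le1 .$$
This function is entire and is bounded on the strip. We estimate the real number $\Psi(1-\delta)$ from both sides, for $\delta\in(0,1)$.

*Step 1: a potential on the right half-plane.* The Schwarz–Christoffel map
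$$F(u)=\int_0^u\frac{dt}{\sqrt{(1-t^2)(1-k^2t^2)}}$$
sends the first quadrant conformally onto a rectangle of width $\mathcal K$. The positive imaginary axis goes to the side $\operatorname{Re}F=0$, and $[1,1/k]$ goes to the side $\operatorname{Re}F=\mathcal K$. The intervals $(0,1)$ and $(1/k,\infty)$ go to the horizontal sides, so the even reflection of $\operatorname{Re}F$ is harmonic across them.

With this reflection, put $\omega(w)=\operatorname{Re}F(\beta/w)/\mathcal K$ and $\omega(0)=0$. The function $\omega$ is continuous on the closed right half-plane and takes values in $[0,1]$. It equals one on $[\alpha,\beta]$ and is harmonic elsewhere in the open half-plane. Since one is its maximum, it is superharmonic in the whole open half-plane. For real $w>\beta$,
$$\mathcal K\,\omega(w)\le\int_0^{\beta/w}\frac{dt}{1-t^2}=\operatorname{artanh}(\beta/w). \tag{7}$$

*Step 2: the upper estimate.* For real $y$, the vector $u=\exp(\mathrm iyX)v$ has unit norm. By (6),
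$$\Psi(\mathrm iy)=u^*A_0u\in[\alpha,\beta],\qquad \operatorname{Re}\Psi(1+\mathrm iy)=u^*Pu\ge0 .$$
We apply the minimum principle for bounded superharmonic functions on a strip twice. First it gives $\operatorname{Re}\Psi(z)\ge\alpha(1-\operatorname{Re}z)$, so $\Psi$ maps the open strip into the open right half-plane. Hence $\omega\circ\Psi$ is bounded and superharmonic there, and continuous up to the boundary. It equals one on the left edge and is nonnegative on the right edge, so
$$\omega(\Psi(z))\ge1-\operatorname{Re}z .$$
At $z=1-\delta$, either $\Psi(1-\delta)\le\beta$ or (7) applies. In both cases
$$\Psi(1-\delta)\le\beta\coth(\delta\mathcal K). \tag{8}$$

*Step 3: the lower estimate.* Let $\phi(t)=\cosh((1-\delta)t)/\cosh t$. This function is positive definite (Bhatia & Parthasarathy, 2000). Indeed, its Fourier transform at $y$ is
$$\frac{2\pi\sin(\pi\delta/2)\cosh(\pi y/2)}{\cosh(\pi y)-\cos(\pi\delta)}>0 .$$
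Also $\phi(t)\ge\exp(-\delta|t|)$, because $\log\cosh$ is 1-Lipschitz. The symmetry of $A_0$, (6) and the Schur product theorem give
$$\Psi(1-\delta)=\sum_{i,j}v_iv_jP_{ij}\,\phi(\xi_i-\xi_j)\ \ge\ \beta N\sum_{i,j}v_i^2v_j^2\,\phi(\xi_i-\xi_j)\ \ge\ \beta N\langle\mu,\mu\rangle .$$
Here $\mu$ is the probability measure with mass $v_i^2$ at $\xi_i$, and
$$\langle\mu,\lambda\rangle=\iint\exp(-\delta|t-t'|)\,d\mu(t)\,d\lambda(t')$$
is a positive semidefinite bilinear form.

Let $\lambda$ consist of mass $1/2$ at each of $0$ and $\ell$, plus density $\delta/2$ on $[0,\ell]$. Direct integration shows that $\int\exp(-\delta|t-t'|)\,d\lambda(t')=1$ for all $t\in[0,\ell]$. Thus $\langle\mu,\lambda\rangle=1$ and $\langle\lambda,\lambda\rangle=1+\delta\ell/2$. By Cauchy–Schwarz,
$$\Psi(1-\delta)\ge\frac{\beta N}{1+\delta\ell/2}. \tag{9}$$

*Step 4: conclusion.* Take $\delta=N^{-1/3}/\mathcal K$, which is below one because $\mathcal K\ge\pi/2$. Combining (8) and (9) with $\tanh t\ge t-t^3/3$ gives
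$$\frac{\delta\ell}2\ \ge\ N\tanh(N^{-1/3})-1\ \ge\ N^{2/3}-\frac43 .$$
Multiplying by $2/\delta=2\mathcal KN^{1/3}$ proves the bound. $\square$

### C.3 Proof of Theorem 4.2(b)

Keep $\alpha,\beta,\mathcal K$ as above, and set
$$k'=\sqrt{1-k^2},\qquad \mathcal K'=\mathcal K(k'),\qquad \Delta=\frac{\pi\mathcal K}{\mathcal K'},\qquad w=\frac{\pi\beta}{2\mathcal K'} .$$
The Fourier series of the Jacobi function $\operatorname{dn}$ (Whittaker & Watson, 1927, §22.6) gives
$$w\sum_{j\in\mathbb Z}\frac{\exp(\mathrm ijy)}{\cosh(j\Delta)}=\beta\operatorname{dn}\!\Big(\frac{\mathcal K'y}{\pi},\,k'\Big).$$
On the real line, $\operatorname{dn}(\cdot,k')$ takes values in $[k,1]$. Hence, for every $n$, the Toeplitz matrix
$$A_0=\Big[\frac{w}{\cosh((i-j)\Delta)}\Big]_{i,j=1}^n$$
has spectrum in $[\alpha,\beta]$. In particular its diagonal entry satisfies $w\ge\alpha$. With $X=\operatorname{diag}(0,\Delta,\dots,(n-1)\Delta)$,
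$$\operatorname{Sym}\big(\exp(-X)(A_0+\gamma I)\exp(X)\big)=\gamma I+w\mathbf 1\mathbf 1^\top. \tag{10}$$

Take $n=\lceil(r-\gamma)/w\rceil$. Since $w\ge1-\gamma$, we have $mn\le d$. Let $v_1,\dots,v_m$ be orthonormal eigenvectors for the $m$ largest eigenvalues of $M$, so that
$$M\preceq\gamma I+(r-\gamma)\sum_{a=1}^m v_av_a^\top .$$
Choose $m$ mutually orthogonal $n$-dimensional subspaces, the $a$th containing $v_a$. In each, choose orthonormal coordinates with $v_a=\mathbf 1/\sqrt n$, and let $S$ be the matrix inside (10). On the orthogonal complement take $S=I$ and $X=0$.

Since $nw\ge r-\gamma$, we have $\operatorname{Sym}S\succeq M$. By Appendix A this is a repair with weights at most $e$, and
$$\log\chi(G)=(n-1)\Delta<\frac{\beta N\Delta}{w}=2\mathcal KN.\qquad\square$$

### C.4 Proof of Theorem 4.3

**The limiting matrices.** If $S$ has real spectrum and $\operatorname{Sym}S\succeq0$, then
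$$\|S\|_F^2=2\|\operatorname{Sym}S\|_F^2-\operatorname{tr}(S^2)\le2(\operatorname{tr}S)^2. \tag{11}$$
Let $\mathcal Z_n=\{Z: Z^n=0,\ \sigma I+\operatorname{Sym}Z\succeq M\}$. Applying (11) to $\sigma I+Z$ shows that this closed set is compact.

It is nonempty exactly when $n\ge p$. Indeed, given the $p$ subspaces, the strictly upper block triangular part of $2M$ lies in $\mathcal Z_p$. Conversely, let $Z\in\mathcal Z_n$. On each of the $n$ orthogonal subspaces $\ker Z^a\ominus\ker Z^{a-1}$ we have $u^\top Zu=0$, and hence $u^\top Mu\le\sigma\|u\|^2$. So $n\ge p$. It follows that $\nu$ is attained and positive.

Write $s(e^*(\chi))=\sigma+\eta(\chi)$, where $\eta(\chi)\ge0$ by Corollary 3.2. Let $c_0=1$ if $\bar r\le1$ and $c_0=d$ otherwise. The right derivative of $f$ at $\sigma$ is $2/(\sigma+1)^2$, so it suffices to prove
$$\Big(\frac4{c_0}-o(1)\Big)\Big(\frac\nu{2\chi}\Big)^{1/(p-1)}\le\eta(\chi)\le(4+o(1))\Big(\frac\nu{2\chi}\Big)^{1/(p-1)}. \tag{12}$$

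**Upper bound.** If $p=2$, let $\tau_1=1$. Otherwise let $\tau_1=\tau_{p-1}=1/\sqrt2$ and $\tau_j=1/2$ for $1<j<p-1$. In both cases $\tau_1\cdots\tau_{p-1}=2^{2-p}$.

The symmetric tridiagonal $p\times p$ matrix with zero diagonal and off-diagonal entries $\tau_j$ fixes the positive vector $(1/\sqrt2,1,\dots,1,1/\sqrt2)$. By Perron–Frobenius its norm is one, so its principal submatrices have norm at most one.

Let $Z$ attain $\nu$, and let $v_1,\dots,v_n$ be an orthonormal basis of $(\ker Z^{p-1})^\perp$. The standard construction of a Jordan basis allows these vectors to head the chains of length $p$. All other chains are shorter, and all other basis vectors lie in $\ker Z^{p-1}$.

For $t>0$, let $B_t$ have as columns the vectors
$$\frac{t^jZ^jv}{\tau_1\cdots\tau_j},\qquad j=0,1,\dots,$$
along each chain with head $v$, with an extra factor $\sqrt t$ on every chain of length less than $p$. As $t\to\infty$:

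- $t^{1-p}B_t$ tends to a matrix whose nonzero columns are $2^{p-2}Z^{p-1}v_i$. Its norm is $2^{p-2}\nu$.
- $B_t^{-1}$ tends to a matrix whose nonzero rows are the coordinate functionals of the $v_i$. These equal $v_i^\top$, so its norm is one.

Therefore
$$\operatorname{cond}B_t=(1+o(1))\,2^{p-2}\nu\,t^{p-1}. \tag{13}$$

Let $L=B_1^{-1}ZB_1$. It is a direct sum of shifts with weights $\tau_1,\tau_2,\dots$, so $\|L+L^\top\|\le1$. Moreover $B_tLB_t^{-1}=tZ$ and $B_tL^\top B_t^{-1}=t^{-1}Z'$, where $Z'=B_1L^\top B_1^{-1}$ does not depend on $t$. Put
$$S_t=B_t\Big[\sigma I+\frac{I+L+L^\top}{t}\Big]B_t^{-1}=\sigma I+Z+\frac It+\frac{Z'}{t^2}.$$
For $t\ge\|Z'\|$ we have $\operatorname{Sym}S_t\succeq M$. The bracket is symmetric with spectrum in $[\sigma,\sigma+2/t]$. Hence $\eta(\chi)\le2/t$ whenever $\chi\ge\operatorname{cond}B_t$. With (13), this is the upper bound in (12).

**Lower bound.** Take any sequence $\chi_j\to\infty$ and optimal repairs with matrices $S_j=\sigma I+Z_j$. Put $\eta_j=\eta(\chi_j)$.

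If $\bar r\le1$, the spectrum of $Z_j$ lies in $I_j=[0,\eta_j]$. Otherwise $\operatorname{tr}Z_j\ge\operatorname{tr}M-d\sigma=0$, so it lies in $I_j=[-(d-1)\eta_j,\eta_j]$. In both cases $I_j$ has length $c_0\eta_j$. This length is positive, since $Z_j=0$ would imply $p=1$. For every polynomial $q$,
$$\|q(Z_j)\|\le\chi_j\max_{I_j}|q|. \tag{14}$$

Pass to a subsequence realizing $\liminf\chi_j\eta_j^{p-1}$. By (11), a further subsequence has $Z_j\to Z$. The upper bound just proved and (14) give $\|Z_j^p\|\le\chi_j(d\eta_j)^p\to0$. Thus $Z\in\mathcal Z_p$.

Let $q_j$ be the monic Chebyshev polynomial of degree $p-1$ for $I_j$. Its maximum modulus on $I_j$ is $2(c_0\eta_j/4)^{p-1}$. Its roots tend to zero, so $q_j(Z_j)\to Z^{p-1}$. By (14),
$$\nu\le\|Z^{p-1}\|\le\liminf_j\ 2\chi_j\,(c_0\eta_j/4)^{p-1}.$$
This is the lower bound in (12). $\square$

### C.5 Proof of Proposition 4.4

Here $\sigma=1$. Split a top eigenvector $v$ of $M$ along the $p$ subspaces. Its nonzero components are orthogonal and span a subspace $V$ of some dimension $n\le p$. Computed in these components, the trace of the compression of $M$ to $V$ is at most $n$. Since $v\in V$, Fan's principle on $V\ominus v$ shows that this trace is at least $r_d+R_{n-1}$.

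Conversely, suppose $r_d+R_{n-1}\le n$. By Horn's theorem, the span of the eigenvectors with indices $1,\dots,n-1,d$ splits into $n$ orthogonal lines on which $u^\top Mu\le\|u\|^2$. Add the remaining eigenvectors to the first line. Their eigenvalues are at most one and their cross terms with that line vanish, so the inequality persists. Hence $p\le n$. $\square$
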